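# A short proof of RIP-based performance guarantees for multipath matching pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhao, Bai and Tao showed that multipath matching pursuit (MMP), with $L$ children per candidate and no pruning, recovers every $K$-sparse signal from noiseless measurements when the restricted isometry constant satisfies $\delta_{K+L}<\sqrt L/(\sqrt K+\sqrt L)$. We give a simpler, self-contained proof based on two observations: a restricted Gram matrix turns a vector through an angle whose sine is at most $\delta_{K+L}$, and the $L$ largest of $K+L$ squares make up at least $L/(K+L)$ of their sum. The proof needs only the known sharp condition $\delta_{K+L}<\sqrt{L/(K+L)}$, and it also excludes ties with wrong solutions at the final selection. Their support recovery theorems for bounded and Gaussian noise, which further require $\delta_{2K}<1$ and sufficiently large nonzero entries, are proved under this weaker condition as well.

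**Keywords** compressed sensing, multipath matching pursuit (MMP), restricted isometry property (RIP), support recovery, turning angle

## 1 Introduction

Compressed sensing asks for a signal $x\in\mathbb R^N$ given the measurements $y=\Phi x$, where $\Phi\in\mathbb R^{M\times N}$ typically has far fewer rows than columns. The signal is assumed to be $K$-sparse, meaning that its support $T$ has at most $K$ elements. Recovery guarantees are commonly phrased through the restricted isometry property (RIP) [1]. The restricted isometry constant $\delta_s$ is the least nonnegative number for which

$$(1-\delta_s)\|u\|^2\le\|\Phi u\|^2\le(1+\delta_s)\|u\|^2\tag{1}$$

for all $s$-sparse $u$. Throughout, $\|\cdot\|$ is the Euclidean norm.

Orthogonal matching pursuit (OMP) [2] builds an estimate of $T$ one index at a time. Multipath matching pursuit (MMP), due to Kwon, Wang and Shim [3], tries the $L$ best indices at each step and so grows a tree of estimates. They gave the recovery condition $\delta_{K+L}<\sqrt L/(\sqrt K+2\sqrt L)$. The main theorem of Zhao, Bai and Tao [4, Theorem 1] relaxes it to

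$$\delta_{K+L}<\frac{\sqrt L}{\sqrt K+\sqrt L},\tag{2}$$

and [4] also treats three noise models. Karahanoglu and Erdogan [5] had reached (2) for a related tree search, under additional rank and pruning assumptions, and noted that their result applies to MMP.

For OMP, Mo [6] found the sharp condition $\delta_{K+1}<1/\sqrt{K+1}$, which was extended to generalized OMP in [7, 8]. The sharp condition for MMP,

$$\delta_{K+L}<\sqrt{\frac{L}{K+L}},\tag{3}$$

is due to Li, Wang and Yuan [9]. Since $\sqrt{K+L}<\sqrt K+\sqrt L$, condition (2) implies (3).

The contribution of this paper is a short proof of recovery under (3), and hence under (2). It estimates one quantity, the angle between a sparse vector and its vector of correlations. The ingredients have precedents. Bounding the angle through which a positive matrix turns a vector is classical; see Gustafson [10]. Davenport and Wakin [11] analyzed OMP by comparing correlations with the signal, and Foucart [12] made such a comparison on the union of the true and selected supports for hard thresholding pursuit. Chang and Wu [13] used a different angle, between the images under $\Phi$ of two orthogonal vectors, to obtain a nonsharp condition for OMP.

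Section 2 describes the algorithm and proves the only lemma. Section 3 contains the main proof, followed by the noisy cases. Section 4 concludes.

## 2 The MMP algorithm and a property of RIP

### 2.1 The MMP algorithm

For an index set $S$, let $\Phi_S$ and $u_S$ denote the corresponding column submatrix and subvector. A vector supported in $S$ is identified with an element of $\mathbb R^S$, and $*$ denotes transposition.

Let $\hat x^S$ minimize $\|y-\Phi z\|$ over vectors $z$ supported in $S$, and let $r_S=y-\Phi\hat x^S$ be the residual. The normal equations give $\Phi_S^*r_S=0$.

> **Algorithm 1** MMP [3]
>
> 1. Start with the single candidate $\emptyset$.
> 2. Repeat $K$ times: for each current candidate $S$, select a set $W$ indexing $L$ entries of $\Phi^*r_S$ of largest magnitude, and replace $S$ by its children $S\cup\{j\}$, $j\in W$. Merge duplicates.
> 3. Return a final candidate $S$ minimizing $\|r_S\|$, together with $\hat x=\hat x^S$.

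Ties may be broken arbitrarily. As in [4], no candidates are pruned, and in the case of $l_\infty$ bounded noise step 3 minimizes $\|\Phi^*r_S\|_\infty$ instead.

### 2.2 A property of RIP

If $|U|\le s$, then (1) says that the symmetric matrix $\Phi_U^*\Phi_U-I$ has its eigenvalues in $[-\delta_s,\delta_s]$. Thus

$$\|\Phi_U^*\Phi u-u\|\le\delta_s\|u\|\qquad\text{for all $u$ supported in }U.\tag{4}$$

From now on, $\delta$ stands for $\delta_{K+L}$.

**Lemma 1.** Suppose that $\delta<1$, $A\subseteq U$ and $|U|\le K+L$. Let $u\ne0$ be supported in $A$, and put $g=\Phi_U^*\Phi u$. Then $g\neq0$ and $\|g_{U\setminus A}\|\le\delta\|g\|$.

*Proof.* By (4), $\|g-u\|\le\delta\|u\|<\|u\|$, so $g\ne0$. If $\theta$ is the angle between $u$ and $g$, then

$$\frac{\|g_{U\setminus A}\|}{\|g\|}\overset{(a)}{\le}\sin\theta\overset{(b)}{\le}\frac{\|g-u\|}{\|u\|}\le\delta.\tag{5}$$

For (a), $\|g\|\sin\theta$ is the distance from $g$ to the line $\mathbb Ru$, whose points vanish outside $A$. For (b), $\|u\|\sin\theta$ is the distance from $u$ to the line $\mathbb Rg$, which contains $g$. ∎

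## 3 Main results

### 3.1 Signal recovery in the noiseless case

**Theorem 1.** Let $y=\Phi x$ with $x$ $K$-sparse. If $\Phi$ satisfies (3), and in particular if it satisfies (2), then MMP returns $\hat x=x$.

*Proof.* **Step 1: the tree reaches $T$.** Let $S\subsetneq T$ be a candidate, and suppose that its selected set $W$ misses $T\setminus S$. Put

$$m=|T\setminus S|,\qquad U=T\cup W,\qquad g=\Phi_U^*r_S.$$

Since $g$ vanishes on $S$, it is supported on the $m+L$ indices of $(T\setminus S)\cup W$. The $L$ largest of these entries in magnitude are indexed by $W$, so

$$\|g_{U\setminus T}\|^2=\|g_W\|^2\ge\frac{L}{m+L}\|g\|^2.\tag{6}$$

But $r_S=\Phi u$, where $u=x-\hat x^S$ is nonzero and supported in $T$. As $L/(m+L)\ge L/(K+L)>\delta^2$, this contradicts Lemma 1.

Hence every candidate $S\subsetneq T$ has a strictly larger child inside $T$. Some final candidate therefore contains $T$ and has zero residual, so the output satisfies $\Phi\hat x=y$.

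**Step 2: no other $K$-sparse vector fits $y$.** Suppose that $\hat x\ne x$. The null vector $x-\hat x$ has at most $2K$ nonzero entries, and more than $K+L$ because $\delta<1$. So we can write it as $u-u'$, where $u$ and $u'$ have disjoint supports $A$ and $A'$, each of size between $L$ and $K$.

Put $c=\Phi^*\Phi u=\Phi^*\Phi u'$. By symmetry, assume that the mean of $c_i^2$ over $A'$ is at least its mean over $A$. The same is then true of the mean over a set $W\subseteq A'$ indexing the $L$ largest of these squares. Thus $g=c_{A\cup W}$ satisfies $\|g_W\|^2\ge\frac{L}{|A|+L}\|g\|^2$, which again contradicts Lemma 1. ∎

**Remark 1.** Lemma 1 and Step 1 replace the whole proof of [4, Theorem 1]. That proof bounds the best correct correlation from below and the $L$th best incorrect one from above, using three RIP lemmas and comparisons between the $l_1$, $l_2$ and $l_\infty$ norms. The proof in [5] also makes two separate estimates. Each estimate spends the full error $\delta\|u\|$, which is why these arguments stop at (2).

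The proofs in [6, 7] reach the sharp constant by expanding a specially constructed difference of squares. In [6] it is $\|\Phi(x+te_k)\|^2-\|\Phi(t^2x-te_k)\|^2$, where $e_k$ is a coordinate vector and $t=\pm(\sqrt{K+1}-1)/\sqrt K$. Step 1 needs no such identity or parameter. It uses the RIP once, and the constant comes from the count in (6). The proof in [9] was not available to us and is not part of this comparison.

**Remark 2.** Step 2 addresses a point left implicit in [4]. When $L<K$, injectivity on $K$-sparse vectors does not follow from $\delta_{K+L}<1$ alone, so a wrong candidate with zero residual has to be excluded. In [5] this is done by the extra rank assumption. For $L\ge K/3$, uniqueness under (3) is also a consequence of the $l_1$ recovery theorem of Cai and Zhang [14].

### 3.2 Support recovery in noisy cases

Throughout this subsection, $y=\Phi x+v$, the support $T$ has exactly $K$ elements, and $x_{\min}=\min_{i\in T}|x_i|$. Following [3, 4], we first show that $T$ is a final candidate and then that it is chosen.

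Call a candidate $S\subsetneq T$ a *dead end* if its selected set $W$ misses $T\setminus S$. If there are no dead ends, then $T$ is a final candidate.

For a dead end, define $m$, $U$, $g$ and $u$ as in Step 1. Inequality (6) still holds, since it used only the selection rule and the normal equations. Now $r_S=\Phi u+v$, and $u$ agrees with $x$ on $T\setminus S$. With $e=\Phi_U^*\Phi u-u$, we therefore have

$$g=u+e+\Phi_U^*v,\qquad\|e\|\le\delta\|u\|,\qquad\|u\|\ge\sqrt m\,x_{\min}.\tag{7}$$

#### 3.2.1 $l_2$ bounded noise

**Theorem 2.** Assume (3) and $\|v\|\le\varepsilon$. Then $T$ is a final candidate of MMP provided that

$$x_{\min}>\frac{\sqrt{(1+\delta)(L+1)}}{\sqrt L-\sqrt{K+L}\,\delta}\,\varepsilon.\tag{8}$$

If in addition

$$\delta_{2K}<1\quad\text{and}\quad x_{\min}>\frac{2\varepsilon}{\sqrt{1-\delta_{2K}}},\tag{9}$$

then MMP returns $T$.

*Proof.* Suppose that there is a dead end. Inequalities (a) and (b) in (5) hold for every nonzero $g\in\mathbb R^U$. Also $\|\Phi_U^*v\|\le\sqrt{1+\delta}\,\varepsilon$, since $\Phi_U^*$ and $\Phi_U$ have the same operator norm. So (6) and (7) give

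$$\sqrt{\frac{L}{m+L}}\le\frac{\|g-u\|}{\|u\|}\le\delta+\frac{\sqrt{1+\delta}\,\varepsilon}{\sqrt m\,x_{\min}},$$

where the first inequality is trivial if $g=0$. Multiplying by $\sqrt{m+L}$ and using $1\le m\le K$ yields

$$\sqrt L\le\sqrt{K+L}\,\delta+\sqrt{(1+\delta)(L+1)}\;\varepsilon/x_{\min},$$

contrary to (8).

Any final candidate $\Gamma\ne T$ omits an index of $T$. Hence $x-\hat x^\Gamma$ is $2K$-sparse and has norm at least $x_{\min}$. By (9),

$$\|r_\Gamma\|=\|\Phi(x-\hat x^\Gamma)+v\|\ge\sqrt{1-\delta_{2K}}\,x_{\min}-\varepsilon>\varepsilon\ge\|y-\Phi x\|\ge\|r_T\|.$$

So $T$ is chosen. ∎

#### 3.2.2 Gaussian noise

**Theorem 3.** Let $v\sim N(0,\sigma^2I_M)$. If (3), (8) and (9) hold with $\varepsilon=\sigma\sqrt{M+2\sqrt{M\log M}}$, then MMP returns $T$ with probability at least $1-1/M$.

*Proof.* For this $\varepsilon$, the Gaussian tail bound in [15] states that $\|v\|\le\varepsilon$ with probability at least $1-1/M$. Theorem 2 applies on that event. ∎

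#### 3.2.3 $l_\infty$ bounded noise

**Theorem 4.** Assume (3) and $\|\Phi^*v\|_\infty\le\varepsilon$. Then $T$ is a final candidate of MMP provided that

$$x_{\min}>\frac{\sqrt L(\sqrt K+1)}{\sqrt L-\sqrt{K+L}\,\delta}\,\varepsilon.\tag{10}$$

If in addition

$$\delta_{2K}<1\quad\text{and}\quad x_{\min}>\frac{2b}{1-\delta_{2K}},\qquad\text{where }b=\Bigl(1+\frac{\sqrt K\,\delta_{K+1}}{1-\delta_K}\Bigr)\varepsilon,\tag{11}$$

then MMP with the $l_\infty$ selection rule returns $T$.

*Proof.* Suppose that there is a dead end, and put $V=U\setminus T$. Then $|V|\le L$ and $u_V=0$. Inequality (6) rearranges to $\|g_T\|\le\sqrt{m/L}\,\|g_V\|$, so (7) gives

$$\|u\|-\|e_T\|-\sqrt K\varepsilon\le\sqrt{m/L}\,\bigl(\|e_V\|+\sqrt L\varepsilon\bigr).$$

By Cauchy–Schwarz, $\|e_T\|+\sqrt{m/L}\,\|e_V\|\le\sqrt{1+K/L}\,\delta\|u\|$. Therefore

$$\bigl(1-\sqrt{1+K/L}\,\delta\bigr)\sqrt m\,x_{\min}\le(\sqrt K+\sqrt m)\varepsilon\le\sqrt m(\sqrt K+1)\varepsilon,$$

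contrary to (10).

For the final selection we condense the argument of [4, Theorem 7]. Let $\Gamma$ be a final candidate, and let $Q$ be the orthogonal projection onto the orthogonal complement of the range of $\Phi_\Gamma$. Then $r_\Gamma=Q\Phi x+Qv$.

The noise term is $Qv=v-\Phi_\Gamma w$, where $w=(\Phi_\Gamma^*\Phi_\Gamma)^{-1}\Phi_\Gamma^*v$ has norm at most $\sqrt K\varepsilon/(1-\delta_K)$. The vector $\Phi^*Qv$ vanishes on $\Gamma$. For $j\notin\Gamma$, (4) applied on $\Gamma\cup\{j\}$ bounds the magnitude of its $j$th entry by $\varepsilon+\delta_{K+1}\|w\|$. Hence $\|\Phi^*Qv\|_\infty\le b$. When $\Gamma=T$ we have $Q\Phi x=0$, so $\|\Phi^*r_T\|_\infty\le b$.

When $\Gamma\ne T$, write $Q\Phi x=\Phi h$, where $h$ is supported in $T\cup\Gamma$ and agrees with $x$ on the nonempty set $T\setminus\Gamma$. Since $c=\Phi^*\Phi h$ vanishes on $\Gamma$, and $|x_i|\le x_i^2/x_{\min}$ on $T$,

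$$(1-\delta_{2K})\|h\|^2\le\langle h,c\rangle=\sum_{i\in T\setminus\Gamma}x_ic_i\le\frac{\|h\|^2}{x_{\min}}\|c\|_\infty.$$

By (11), $\|\Phi^*r_\Gamma\|_\infty\ge(1-\delta_{2K})x_{\min}-b>b$. So $T$ is chosen. ∎

**Remark 3.** Theorems 2–4 imply the noisy recovery results of [4], namely its Theorems 2, 4, 5, 6 and 8. Those results assume (2) in place of (3). Their thresholds have the larger number $\sqrt K+\sqrt L$ in place of $\sqrt{K+L}$ in (8) and (10), and the larger number $\sqrt L+1$ in place of $\sqrt{L+1}$ in (8). Conditions (9) and (11) are the same as in [4].

## 4 Conclusion

Noiseless recovery by unpruned MMP under $\delta_{K+L}<\sqrt{L/(K+L)}$ comes down to comparing two fractions of the correlation energy on the true and selected indices. The RIP allows the wrong indices a fraction of at most $\delta_{K+L}^2$, while a failed selection would give them at least $L/(K+L)$. The same comparison shows that the sparse solution is unique. With a noise term added, the counting step also leads to the support recovery guarantees of [4], when $\delta_{2K}<1$ and the nonzero entries exceed the stated thresholds.

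## References

1. Candès E J, Tao T. Decoding by linear programming. IEEE Trans Inf Theory, 2005, 51: 4203–4215
2. Tropp J A, Gilbert A C. Signal recovery from random measurements via orthogonal matching pursuit. IEEE Trans Inf Theory, 2007, 53: 4655–4666
3. Kwon S, Wang J, Shim B. Multipath matching pursuit. IEEE Trans Inf Theory, 2014, 60: 2986–3001
4. Zhao J, Bai X, Tao R. Improved RIP-based performance guarantees for multipath matching pursuit. Sci China Inf Sci, 2018, 61: 102303
5. Karahanoglu N B, Erdogan H. Improving A\*OMP: theoretical and empirical analyses with a novel dynamic cost model. Signal Process, 2016, 118: 62–74
6. Mo Q. A sharp restricted isometry constant bound of orthogonal matching pursuit. 2015. arXiv:1501.01708
7. Wen J, Zhou Z, Li D, Tang X. A novel sufficient condition for generalized orthogonal matching pursuit. 2016. arXiv:1603.01507
8. Chen W, Ge H. A sharp bound on RIC in generalized orthogonal matching pursuit. 2016. arXiv:1604.03306
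9. Li H, Wang J, Yuan X. On the fundamental limit of multipath matching pursuit. IEEE J Sel Top Signal Process, 2018, 12: 916–927
10. Gustafson K. The trigonometry of matrix statistics. Int Stat Rev, 2006, 74: 187–202
11. Davenport M A, Wakin M B. Analysis of orthogonal matching pursuit using the restricted isometry property. IEEE Trans Inf Theory, 2010, 56: 4395–4401
12. Foucart S. Hard thresholding pursuit: an algorithm for compressive sensing. SIAM J Numer Anal, 2011, 49: 2543–2563
13. Chang L H, Wu J Y. An improved RIP-based performance guarantee for sparse signal recovery via orthogonal matching pursuit. 2014. arXiv:1401.0578
14. Cai T T, Zhang A. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. IEEE Trans Inf Theory, 2014, 60: 122–132
15. Cai T T, Wang L. Orthogonal matching pursuit for sparse signal recovery with noise. IEEE Trans Inf Theory, 2011, 57: 4680–4688
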